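# Convergence and Cycling of Bottom-Up Reweighted ℓ₁ Methods

Claude

*Autonomous unpublished manuscript*

***Abstract*—Non-separable reweighted ℓ₁ algorithms can be designed by differentiating a penalty, or "bottom-up," by writing down plausible weights and seeking the penalty afterwards. Wipf and Nagarajan (2010) proposed the second route and reported improved sparse recovery with it. We ask which bottom-up weights give a convergent algorithm, and answer this completely for a class of rules with two arbitrary smooth increasing functions and a regularization parameter. Without regularization, a rule terminates on every problem if and only if the two functions satisfy one differential equation. Its solutions form an infinite-dimensional family whose weights are in general not gradients, but which descend a determinant penalty nonetheless. With regularization, only the affine rules always terminate. Every other rule, including the original bottom-up rule, cycles on an open set of problems with unit-norm columns and 2-sparse solutions. We also determine which unregularized power-law rules improve on ℓ₁ minimization for every full-spark dictionary and sparsity profile, answering in the negative a question left open about the bottom-up rule. Sparse Bayesian learning is the only such rule with both guarantees.**

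***Index Terms*—Compressive sensing, iterative reweighting, limit cycles, non-separable penalties, sparse Bayesian learning.**

## I. Introduction

Sparse recovery from an overcomplete dictionary asks for a solution of

$$\min_x \|x\|_0\quad\text{s.t. } y=\Phi x, \tag{1}$$

where $\Phi\in\mathbb R^{n\times m}$ has rank $n<m$ and nonzero columns $\phi_i$. Reweighted ℓ₁ methods approach (1) by starting at a minimum ℓ₁-norm solution $x^{(1)}$ and iterating

$$x^{(k+1)}\in\arg\min_x\sum_i w_i(x^{(k)})\,|x_i|\quad\text{s.t. } y=\Phi x. \tag{2}$$

If $w$ is the gradient of a concave, non-decreasing function of $|x|=(|x_1|,\dots,|x_m|)$, then (2) descends that function [2], [3].

Wipf and Nagarajan [9], [10] applied this principle to the non-separable penalty of sparse Bayesian learning (SBL) [8], whose weights generally require an inner loop. They then reversed the construction and proposed the closed-form *bottom-up* (BU) weights

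$$w_i(x)=\phi_i^T\Big(\alpha I+\sum_j x_j^2\phi_j\phi_j^T\Big)^{-1}\phi_i. \tag{3}$$

They associated a penalty with (3) through a line integral [10, Sec. III-C]. They left open whether (3) shares SBL's guarantee of improvement over ℓ₁ minimization. Wipf and Wu [12] later raised (3) to a power $q$. They noted that $\alpha=0$, $q=1/2$ gives the SBL weights, asked whether this is the best choice, and used $q\ge1$ for clustered dictionaries.

How much freedom does the bottom-up designer have, if the algorithm must converge? We study this question for all rules

$$w_i(x)=F\big(\phi_i^T\Sigma(x)^{-1}\phi_i\big),\qquad \Sigma(x)=\alpha I+\sum_jG(|x_j|)\,\phi_j\phi_j^T. \tag{4}$$

Here $\alpha\ge0$, and $F,G:(0,\infty)\to(0,\infty)$ are $C^2$ with positive derivatives. We assume $G$ is onto and set $G(0)=0$. The *power rule* $(p,q)$, for $p,q>0$, has $G(z)=z^p$ and $F(t)=t^q$. Thus BU is $(2,1)$.

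Two power rules were known to descend a penalty: $(1,1)$, which is the gradient of a log-determinant, and the SBL rule $(2,1/2)$ with $\alpha=0$. We know of no valid convergence proof or counterexample for any other. The failure examples for reweighted least squares in [1], [6] concern methods that do have a cost function, and arise as a smoothing parameter is varied.

Section II classifies the rules (4) that always terminate. Section III classifies the unregularized power rules that always improve on ℓ₁ minimization. Section IV gives two extensions, and Section V exhibits a $2\times6$ dictionary on which BU has period eight. Proofs are in the Appendix.

## II. Termination of Bottom-Up Schemes

### A. Conventions and the Gradient Test

A *basic feasible solution* (BFS) is a feasible vector whose support indexes linearly independent columns. It is *degenerate* if it has fewer than $n$ nonzero entries. We say $\Phi$ has *full spark* if every $n$ columns are independent.

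We assume that each linear program returns a BFS, and that the run stops when the current iterate already solves (2). When $\alpha=0$, it also stops at a degenerate BFS. For power rules and full spark, this is the limiting behavior as $\alpha\to0$, because the weights off the support diverge. A run that never stops moves forever among finitely many points, so it does not converge.

A rule *descends a penalty* on $\Phi$ if some concave, non-decreasing $g:\mathbb R_+^m\to[-\infty,\infty)$, independent of $y$, satisfies $g(|x^{(k+1)}|)<g(|x^{(k)}|)$ at every step. This is the admissibility notion of [10, Sec. III-B], made strict to exclude constants. It implies termination.

With $t_i=\phi_i^T\Sigma^{-1}\phi_i$, differentiation of (4) gives

$$\frac{\partial w_i}{\partial|x_j|}=-F'(t_i)\,G'(|x_j|)\,(\phi_i^T\Sigma^{-1}\phi_j)^2. \tag{5}$$

Nearly equal columns have $t_i\approx t_j$, so (5) can be symmetric for all dictionaries only if $G$ is linear. In particular, the BU weights are not the gradient of the line integral in [10], or of any other function.

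This does not decide convergence. The iteration visits only vertices, and the convergent rule $(2,1/2)$ fails the same test.

### B. Rules That Descend a Determinant Penalty

The deciding quantity is

$$\kappa(z)=\frac{z}{G(z)}\,F'\Big(\frac1{\alpha+G(z)}\Big). \tag{6}$$

Call a rule *balanced* if either

1. $\alpha=0$ and $\kappa$ is constant, or
2. $\alpha>0$, $G$ is linear, and $F$ is affine on $(0,1/\alpha]$.

In the second case, write $G(z)=cz$ and $F(t)=c_0+c_1t$. For unit-norm columns, the weights are the gradient of the concave function $c_0\|x\|_1+(c_1/c)\log\det\Sigma(x)$ of $|x|$, so the usual descent argument applies. The first case needs a different argument.

*Theorem 1:* Let $\alpha=0$ and $\kappa\equiv c$. Put $h(z)=zF(1/G(z))+c\log G(z)$. For a vector $x$ whose support $B$ indexes a basis, define

$$V(x)=\sum_{i\in B}h(|x_i|)+2c\log|\det\Phi_B|. \tag{7}$$

Any two such vectors satisfy

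$$V(x')-V(x)\le w(x)^T(|x'|-|x|). \tag{8}$$

Moreover, on every dictionary the rule descends a penalty that agrees with $V$ at these vectors. It therefore terminates.

For a power rule with $\alpha=0$, we have $\kappa(z)=qz^{1-pq}$. Every rule on the hyperbola $pq=1$ therefore terminates, and descends

$$\sum_{i\in B}\log|x_i|+2q\log|\det\Phi_B|.$$

The exponent $q$ sets the strength of the dictionary-dependent term.

### C. Rules That Cycle

There are no other rules that always terminate.

*Theorem 2:* Suppose a rule (4) is not balanced. Then there is an integer $m_0$ with the following property. For all $n\ge7$, $m\ge n+m_0$, and supports $\mathcal S$ with $2\le|\mathcal S|<n$, there is a nonempty open set of pairs $(\Phi,x^*)$ on which the iteration with $y=\Phi x^*$ never stops, however ties are broken. Here $\Phi$ ranges over dictionaries with unit-norm columns, and $x^*$ over non-negative vectors with support $\mathcal S$.

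*Corollary 1:* The following are equivalent for a rule (4):

1. It terminates for every unit-norm dictionary and signal.
2. It descends a penalty on every unit-norm dictionary.
3. It is balanced.

A power rule has these properties exactly when $pq=1$ and $\alpha=0$, or $p=q=1$.

Thus BU can cycle for every $\alpha\ge0$, and no alternative cost function can restore its descent guarantee. Among the rules of [12], only $\alpha=0$, $q=1/2$ always terminates. Adding any $\alpha>0$ to these closed-form SBL weights permits cycles, although the inner-loop algorithm of [10] remains a descent method.

Because the set in Theorem 2 is open, cycling has positive probability for normalized Gaussian dictionaries and Gaussian coefficients of the stated sizes. We do not claim that this probability is large.

The link between non-integrability and cycles is classical in revealed preference [5] and potential games [7], and it guides our proof. Here, however, a cycle of improving moves is not enough. Each move must globally solve (2), and the orbit must start at the ℓ₁ solution. We build two clusters of columns on which (2) acts as a discretized outward rotation.

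## III. Improvement Over the Minimum ℓ₁-Norm Solution

Say that ℓ₁ minimization *fails* for $x^*$ if $x^*$ is not its unique solution with $y=\Phi x^*$. This depends only on the support and signs of $x^*$, since these determine the directional derivatives of the ℓ₁ norm.

A rule *improves on ℓ₁* if the following holds for every full-spark $\Phi$ and every support $\mathcal S$ with $|\mathcal S|<(n+1)/2$. Whenever ℓ₁ fails for some vector with support $\mathcal S$, there is a set of positive measure in $\mathbb R^{\mathcal S}$ on which ℓ₁ fails and the rule succeeds. This is the property proved for SBL in [10, Theorem 2] and left open there for BU.

*Theorem 3:* Let $\alpha=0$. The power rule $(p,q)$ improves on ℓ₁ if and only if $q=1/2$. More precisely:

1. Let $q=1/2$, let $\Phi$ have full spark, and let $|\mathcal S|<n$. There is $\nu>0$ such that every $x^*$ with support $\mathcal S$ whose sorted magnitudes satisfy $|x^*|_{(i+1)}\le\nu|x^*|_{(i)}$ is recovered within $|\mathcal S|$ reweightings.
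2. Let $q\ne1/2$. There are a full-spark $\Phi$ and a support $\mathcal S$, with $|\mathcal S|<(n+1)/2$, such that ℓ₁ fails for some vectors with support $\mathcal S$ and the rule fails for all of those vectors. If $q<1/2$ or $q\ge1$, the columns can have unit norm.

The use of widely separated magnitudes in the first part comes from [10], [11]. Our argument needs no cost function, so it also covers rules that can cycle on other inputs. The second part answers the question about BU even for normalized dictionaries. For $1/2<q<1$ our example has unequal column norms, and we do not know whether this is necessary.

*Corollary 2:* The SBL rule $(2,1/2)$ is the only power rule with $\alpha=0$ that both terminates on every problem and improves on ℓ₁.

Indeed, termination forces $pq=1$ and improvement forces $q=1/2$. This characterizes the SBL weights without any Bayesian model.

## IV. Extensions

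*Rules With a Prescribed Penalty:* Let $h$ be $C^3$ on $(0,\infty)$ with $h'>0>h''$, and suppose $h(z)-zh'(z)$ takes every real value. An example is $h(z)=\log z+\log(z+\epsilon)$. For any $c>0$, define

$$G(z)=\exp\frac{h(z)-zh'(z)}c,\qquad F(1/G(z))=h'(z).$$

With $\alpha=0$, differentiation gives $\kappa\equiv c$. The resulting rule descends (7) with the prescribed $h$ and $c$, and needs one matrix inverse per weight update.

*Non-Negative Coefficients:* Theorems 1 and 2 remain true if $x\ge0$ is imposed in each linear program. Inequality (8) does not use feasibility. In the proof of Theorem 2, every optimal BFS is already non-negative.

## V. A Worked Example

For BU with $\alpha=0$, a cycle can be checked by hand. Take $y=(1,0)^T$ and $\phi_j=\gamma_j(z_j,1)^T$, where

$$z=(-1,0,1,9,10,11),\qquad\gamma=(23,15,5,110,100,92).$$

The BFS on columns $i,l$ has $|x_i|=1/(\gamma_i|z_i-z_l|)$. At this BFS, (3) gives

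$$c_j:=w_j/\gamma_j=\gamma_j\big[(z_j-z_i)^2+(z_j-z_l)^2\big].$$

The next pair $j,j'$ minimizes $(c_j+c_{j'})/|z_j-z_{j'}|$. Label pairs by their $z$ values. The ℓ₁ solution is $(-1,11)$, and the run proceeds as follows.

| Current pair | $c_1,\dots,c_6$ | Next pair |
|---|---|---|
| (−1, 11) | 3312, 1830, 520, 11440, 12200, 13248 | (0, 11) |
| (0, 11) | 3335, 1815, 505, 9350, 10100, 11132 | (1, 11) |
| (1, 11) | 3404, 1830, 500, 7480, 8200, 9200 | (1, 10) |
| (1, 10) | 2875, 1515, 405, 7150, 8100, 9292 | (1, 9) |
| (1, 9) | 2392, 1230, 320, 7040, 8200, 9568 | (0, 9) |
| (0, 9) | 2323, 1215, 325, 8910, 10100, 11500 | (−1, 9) |
| (−1, 9) | 2300, 1230, 340, 11000, 12200, 13616 | (−1, 10) |
| (−1, 10) | 2783, 1515, 425, 11110, 12100, 13340 | (−1, 11) |

Each minimizer is unique. The cycle therefore survives small changes in $\Phi$, $y$, and $\alpha$.

## VI. Conclusion

Within the class (4), a bottom-up rule either descends a concave penalty or cycles robustly. Without regularization, the convergent rules extend well beyond gradient weights, because descent is needed only between vertices. Regularization removes this freedom. Among unregularized power rules, the further requirement of improvement over ℓ₁ leaves only SBL. These results concern guarantees over all dictionaries, and they leave the good average performance of BU on random dictionaries unexplained.

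## Appendix

We use linear programming duality in the following form. A feasible $x$ minimizes $\sum_iw_i|x_i|$ if and only if some $\eta$ satisfies $|\eta^T\phi_i|\le w_i$ for all $i$, with $\eta^T\phi_i=w_i\operatorname{sign}(x_i)$ on the support of $x$. Given such an $\eta$, every minimizer satisfies these equalities on its own support.

When $\alpha=0$ and $x$ is a non-degenerate BFS on $B$, we also have

$$\phi^T\Sigma(x)^{-1}\phi=\sum_{i\in B}\frac{(\Phi_B^{-1}\phi)_i^2}{G(|x_i|)}. \tag{9}$$

### Proof of Theorem 1

Write $t=1/G(\zeta)$. The hypothesis says $tF'(t)=c/\zeta$, so

$$\frac d{dt}\big[zF(t)-c\log t\big]=\frac ct\Big(\frac z\zeta-1\Big).$$

As $t$ increases, this changes from negative to positive at $\zeta=z$. Hence

$$h(z)\le zF(t)-c\log t\quad\text{for all } z,t>0, \tag{10}$$

with equality at $t=1/G(z)$.

Let $t_j=\phi_j^T\Sigma(x)^{-1}\phi_j$, and let $B'$ be the support of $x'$. Hadamard's inequality [4] bounds the absolute determinant of a matrix by the product of its column norms. Applied to $\Sigma(x)^{-1/2}\Phi_{B'}$, it gives

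$$\prod_{j\in B'}t_j\ge\frac{(\det\Phi_{B'})^2}{\det\Sigma(x)}.$$

Summing (10) over $B'$, with $z=|x_j'|$ and $t=t_j$, now yields

$$V(x')\le w(x)^T|x'|+c\log\det\Sigma(x). \tag{11}$$

Equality holds for $x'=x$, since $t_j=1/G(|x_j|)$ on $B$ and $\det\Sigma(x)=(\det\Phi_B)^2\prod_{j\in B}G(|x_j|)$. Subtraction proves (8).

Define $g(z)=\inf_x[w(x)^Tz+c\log\det\Sigma(x)]$, over all $x$ whose support indexes a basis. This function is concave and non-decreasing. By (11) and its equality case, $g(|x|)=V(x)$ for such $x$. If a step goes from $x$ to $x^+$, degenerate or not, then

$$g(|x^+|)\le g(|x|)+w(x)^T(|x^+|-|x|)<g(|x|).\qquad\blacksquare$$

### Proof of Theorem 2

*Step 1: A base configuration.* Let $A=[a_1,\dots,a_n]$, where $a_l=e_l$ for $l\ne4$ and $a_4=\rho e_3+\sqrt{1-\rho^2}\,e_4$ with $0\le\rho<1$. Take $\xi\in(0,\infty)^n$ with $\xi_5=\dots=\xi_n$. Put

$$y=A\xi,\qquad M=\Big(\alpha I+\sum_lG(\xi_l)a_la_l^T\Big)^{-1},\qquad P=A^TMA,\qquad t_l=P_{ll}.$$

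Write $F_l,F_l'$ for the values at $t_l$, and $G_l,G_l'$ for the values at $\xi_l$. For $l\notin\{3,4\}$, we have $Me_l=t_le_l$ and $t_l=1/(\alpha+G_l)$.

We can arrange one of two cases:

- (I) $\kappa(\xi_1)\ne\kappa(\xi_2)$. In this case set $(\pi_1,\pi_2)=(2,1)$.
- (II) $P_{34}\ne0$ and $F_3'G_4'\ne F_4'G_3'$. In this case set $(\pi_1,\pi_2)=(3,4)$.

If $\kappa$ is not constant, (I) is available. Otherwise $\alpha>0$, since the rule is not balanced. Also $G$ is not linear, because linear $G$ and constant $\kappa$ would make $F'$ constant on $(0,1/\alpha)$. So we can choose $G_3'\ne G_4'$. As $\rho\to1$, each of $t_3,t_4,P_{34}$ tends to $1/(\alpha+G_3+G_4)$. Thus (II) holds for $\rho$ near 1.

In either case, choose $\xi_5$ so that $F_5\ne F_{\pi_1}$.

*Step 2: Two moving columns.* For $i=1,2$, let $u_i=a_{\pi_i}+b_i$, where

$$b_i\in\operatorname{span}(e_5,e_6,e_7),\qquad\mathbf 1^Tb_i=-F_{\pi_i}/F_5.$$

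Define $\eta$ by $\eta^Ta_l=F_l$ for all $l$. Then $u_i^Te_i=0$ and $\eta^Tu_i=0$.

For $s\in\mathbb R^2$ near zero, replace column $i$ of $A$ by the normalization $a_i(s_i)$ of

$$e_i+s_iu_i+\tfrac12\mu_is_i^2e_7,\qquad i=1,2.$$

The $b_i$ and $\mu_i$ will be chosen below. We have $a_i'(0)=u_i$ and $a_i''(0)=\mu_ie_7-\|u_i\|^2e_i$. Call the new matrix $A(s)$, with columns $a_l(s)$. Let $\xi(s)=A(s)^{-1}y$, and let $M(s)$ be the corresponding inverse covariance. The cost of basis $A(\sigma)$ under the weights computed at $A(s)$ is the $C^2$ function

$$Q(\sigma,s)=\sum_l\xi_l(\sigma)\,F\big(a_l(\sigma)^TM(s)a_l(\sigma)\big).$$

We claim that $b_i,\mu_i$ can be chosen so that

$$Q(\sigma,s)-Q(0,s)=\beta\Big[\tfrac12\|\sigma\|^2-\sigma^T(I+\Omega)s\Big]+o(\|\sigma\|^2+\|s\|^2), \tag{12}$$

where $\beta>0$ and $\Omega\ne0$ is skew-symmetric.

Put $d_i=\partial_i\xi(0)=-\xi_i(e_{\pi_i}+b_i)$. Then

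$$\partial_{\sigma_i}Q(0,s)=2\xi_iF'\big(e_i^TM(s)e_i\big)\,u_i^TM(s)e_i+\sum_ld_{il}F\big(a_l^TM(s)a_l\big).$$

This vanishes at $s=0$, because $u_i^TMe_i=0$ and $\eta^Tu_i=0$. Next,

$$\partial_jM(0)=-M\Big[G_j(u_je_j^T+e_ju_j^T)+\sum_kG_k'd_{jk}a_ka_k^T\Big]M.$$

Using $Me_j=t_je_j$ and $u_j^Te_j=0$ for $j=1,2$, we get

$$a_l^T\partial_jM(0)a_l=-\sum_kG_k'd_{jk}P_{kl}^2,$$

$$u_i^T\partial_jM(0)e_i=-t_iG_j\big[\delta_{ij}u_i^TMu_i+t_j(u_i^Te_j)(u_j^Te_i)\big].$$

Therefore $K_{ij}:=-\partial_{\sigma_i}\partial_{s_j}Q(0,0)$ is

$$\begin{aligned}K_{ij}={}&2\xi_iF_i't_iG_j\big[\delta_{ij}u_i^TMu_i+t_j(u_i^Te_j)(u_j^Te_i)\big]\\&+\xi_i\xi_j\big[F_{\pi_i}'G_{\pi_j}'P_{\pi_i\pi_j}^2+F_5'G_5't_5^2\,b_i^Tb_j\big].\end{aligned} \tag{13}$$

Its antisymmetric part is nonzero and independent of the $b_i$:

$$K_{12}-K_{21}=\begin{cases}2t_1t_2G_1G_2\,[\kappa(\xi_1)-\kappa(\xi_2)]&\text{in case (I)},\\ \xi_1\xi_2P_{34}^2\,[F_3'G_4'-F_4'G_3']&\text{in case (II)}.\end{cases}$$

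Let $b_i^\perp$ be the component of $b_i$ orthogonal to $e_5+e_6+e_7$. These two vectors can be chosen freely in a plane. By (13),

$$K_{ij}=K_{ij}^0+c_{ij}(b_i^\perp)^Tb_j^\perp,\qquad c_{ij}=c_{ji}>0,$$

where $K^0$ and $c_{ij}$ do not depend on them. Prescribe their inner product so that $K_{12}=-K_{21}$, and their squared lengths so that $K_{11}=K_{22}=\beta$. For large $\beta$, the prescribed Gram matrix is positive definite and hence realizable. This gives $K=\beta(I+\Omega)$.

For the Hessian in $\sigma$, use $A(\sigma)\xi(\sigma)=y$ to write

$$Q(\sigma,0)=\eta^Ty+\sum_{i=1}^2\xi_i(\sigma)R_i(\sigma_i),\qquad R_i(z)=F\big(a_i(z)^TMa_i(z)\big)-\eta^Ta_i(z).$$

Since $R_i(0)=R_i'(0)=0$, the Hessian is diagonal with entries $\xi_iR_i''(0)$. Each $R_i''(0)$ is affine in $\mu_i$ with slope $-F_5\ne0$. Choose the $\mu_i$ to make the Hessian $\beta I$. This does not change $K$, so (12) follows.

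*Step 3: A discrete rotation.* Let $\Pi$ be the projection onto $[-1,1]^2$, and put

$$T(s)=\Pi(s+\Omega s),\qquad D=\{s\in[-1,1]^2:\|s\|\ge\tfrac12\}.$$

For $s\in D$ we have $\|T(s)\|>1/2$. Indeed, $\|s+\Omega s\|>\|s\|$, and a point moved by $\Pi$ lands on the boundary of the square.

Also $T(s)\ne s$ on $D$. Otherwise $(\Omega s)^T(z-s)\le0$ for every $z$ in the square. Since $(\Omega s)^Ts=0$, this fails when $z$ is a small positive multiple of $\Omega s$.

By compactness, both properties hold with uniform margins. Let $\Lambda=N^{-1}\mathbb Z^2\cap[-1,1]^2$. Every point of $\Lambda$ nearest to $s+\Omega s$ is within $1/N$ of $T(s)$. Fix $N$ so large that all such points lie in $D\setminus\{s\}$ whenever $s\in D$. This choice does not depend on $n$.

Since $\Lambda$ is finite, (12) gives the following for all small $r>0$:

(a) For each $s\in\Lambda\cap D$, all minimizers of $Q(r\sigma,rs)$ over $\sigma\in\Lambda$ lie in $D\setminus\{s\}$.

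The ℓ₁ cost is $\mathbf 1^T\xi(r\sigma)=\mathbf 1^T\xi+r\sum_i\sigma_i\mathbf 1^Td_i+o(r)$, and $\mathbf 1^Td_1=-\xi_1(1-F_{\pi_1}/F_5)\ne0$. So for small $r$:

(b) All minimizers of the ℓ₁ cost over $\Lambda$ have $|\sigma_1|=1$, and thus lie in $D$.

*Step 4: The dictionary.* Take the columns $a_i(rj/N)$ for $i=1,2$ and $|j|\le N$, together with $a_3,\dots,a_n$. They form $n$ clusters, one near each $a_l$.

Let $v=(e_5-e_6)/\sqrt2$. Add two *spare* columns, the normalizations of $v+ry$ and $-v+ry$. The signal $y$ is a positive combination of these two. There are now $n+m_0$ columns, with $m_0=4N+2$. For larger $m$, add further spare columns equal to $v$.

Call a BFS *transversal* if it uses one column from each cluster. The transversal BFS are indexed by $\Lambda$. We claim that every optimal BFS is transversal, both for unit weights and for weights computed at a transversal BFS. We prove this for small $r$ and all sufficiently small perturbations of $(\Phi,y)$. Below, $o(1)$ refers to $r$ and the perturbation tending to zero.

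All weights in question are bounded above and away from zero. First omit the spare columns. An optimal BFS costs no more than a transversal one, so its ℓ₁ norm is bounded. Feasibility then forces its coefficients in cluster $l$ to sum to $\xi_l+o(1)>0$. It has at most $n$ nonzero entries, so it is transversal and non-negative.

Its dual vector is $\Phi_B^{-T}w_B$, which equals $\eta+o(1)$, or $A^{-T}\mathbf 1+o(1)$ for unit weights. Both limits are orthogonal to $v$. The dual inequalities are therefore strict on the spare columns, and restoring those columns does not change the optimal set. This proves the claim.

Fix such an $r$. Statements (a) and (b) amount to finitely many strict inequalities between continuous functions of $(\Phi,y)$, so they persist under small perturbations. The run starts in $\Lambda\cap D$, stays there, and is never optimal for its own weights.

Finally, place the two special spare columns in $\mathcal S$, and give the other elements of $\mathcal S$ small positive coefficients. A neighborhood of the resulting pair $(\Phi,x^*)$ has the required property. ∎

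### Proof of Theorem 3, Part 1

There are finitely many orderings of $\mathcal S$, so we may label it $1,\dots,|\mathcal S|$ in order of decreasing magnitude. A basis containing $\mathcal S$ gives the BFS $x^*$.

For any other basis $B$, let $r=r(B)$ be the smallest index missing from $B$. Put $v^B=\Phi_B^{-1}\phi_r$, extended by zeros. Full spark implies $v_i^B\ne0$ for all $i\in B$. The BFS on $B$ satisfies

$$x^B=x^*+x_r^*\big(v^B-e_r+O(\nu)\big). \tag{14}$$

All estimates here are uniform in $x^*$ as $\nu\to0$. Thus $|x_i^B/x_r^*|\to\infty$ for $i<r$, and $|x_i^B/x_r^*|\to|v_i^B|$ for $i>r$. In particular, $x^B$ is non-degenerate for small $\nu$. By (9),

$$|x_r^*|^{p/2}w_j(x^B)\to\|\phi_j\|_B,\qquad\|\phi\|_B^2:=\sum_{i\in B,\ i>r}\frac{(\Phi_B^{-1}\phi)_i^2}{|v_i^B|^p}.$$

This is a Euclidean seminorm with kernel $\operatorname{span}(\phi_1,\dots,\phi_{r-1})$.

Let $B'$ be any basis with $r'=r(B')\le r$. Applying (14) to $B'$ gives

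$$\frac{|x_r^*|^{p/2}}{|x_{r'}^*|}\,w(x^B)^T\big(|x^{B'}|-|x^*|\big)\to\sum_{i\in B',\ i>r'}|v_i^{B'}|\,\|\phi_i\|_B-\|\phi_{r'}\|_B. \tag{15}$$

Indices $i<r'$ contribute nothing, because their scaled coefficient changes are bounded and their scaled weights tend to zero.

The limit in (15) is positive. If $r'<r$, the subtracted term is zero, while $B'$ contains a column outside the kernel. If $r'=r$, then $\phi_r=\sum_{i>r}v_i^{B'}\phi_i$ modulo the kernel. This sum has $n-r+1\ge2$ nonzero terms that are independent modulo the kernel, so the triangle inequality is strict.

For small $\nu$, every such $x^{B'}$, including $x^B$ itself, therefore costs more than $x^*$. The next iterate is either $x^*$ or has a larger value of $r$. Recovery takes at most $|\mathcal S|$ steps. The argument allows every sign pattern, so the rule improves on ℓ₁. ∎

### Proof of Theorem 3, Part 2

**The case $q<1/2$.** In $\mathbb R^4$, take

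$$\phi_{1,2}=\big(c/2,\ c/2,\ c/2,\ \pm\sqrt{1-3c^2/4}\big)^T,\qquad(\phi_3,\phi_4,\phi_5)=(e_1,e_2,e_3),$$

where $c>0$ and $c^{1-2q}<1/3$. The only dependency is $\phi_1+\phi_2=c(\phi_3+\phi_4+\phi_5)$, so the spark is full. Let $\mathcal S=\{1,2\}$.

If $x_1^*x_2^*<0$, the ℓ₁ norm increases at rate $3c$ in both null directions, so ℓ₁ succeeds. If $x_1^*x_2^*>0$, then $x^*$ is not optimal for any weights with

$$w_1+w_2>c(w_3+w_4+w_5).$$

Unit weights satisfy this inequality. A non-degenerate BFS omits some $j\in\{1,2\}$, and (9) gives $w_j\ge c^{2q}\max(w_3,w_4,w_5)$. Its weights therefore satisfy the inequality too, and $x^*$ is never reached.

**The case $q>1/2$, with arbitrary column norms.** Let $n\ge2$, and let $[\phi_0,A,A']$ have full spark, with $A,A'$ square. Take $\Phi=[\phi_0,LA,L^{-1}A']$ and $\mathcal S=\{0\}$. By homogeneity, assume $y=\phi_0$. For large $L$, the BFS on $LA$ has ℓ₁ norm less than one, so $x^{(1)}\ne x^*$.

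Every BFS other than $x^*$ is non-degenerate. By (9), the weight it assigns to a vector $\phi$ has the form

$$W(\phi)=\Big(\sum_ic_i(\ell_i^T\phi)^2\Big)^q,\qquad c_i>0.$$

Each $\ell_i$ is a unit normal to a hyperplane spanned by columns of $[A,A']$. These finitely many normals do not depend on $L$, and none is orthogonal to $\phi_0$. Hence $W(a')\le CW(\phi_0)$ for every column $a'$ of $A'$, with $C$ independent of $L$ and of the BFS.

The solution on $L^{-1}A'$ then costs at most $C\|A'^{-1}\phi_0\|_1L^{1-2q}W(\phi_0)$. For large $L$ this is less than $W(\phi_0)$, so $x^*$ is never reached.

**The case $q\ge1$, with unit-norm columns.** Consider the eleven vectors

$$\psi_0=(1,\epsilon,0,0)^T,\qquad\psi_4=(1,4-\epsilon,0,0)^T,$$

$$\psi_{z,c}=\Big(1,\ z,\ \cos\big(\vartheta_z+\tfrac{2\pi c}3\big),\ \sin\big(\vartheta_z+\tfrac{2\pi c}3\big)\Big)^T,\qquad z,c\in\{1,2,3\}.$$

Call the first subscript the *layer*, $c$ the *class*, and the second coordinate the *height*. A *cell* is a union of two consecutive layers.

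Divide each vector by $\|u\|_\delta=[u_1^2+\delta(u_2^2+u_3^2+u_4^2)]^{1/2}$, and call the resulting dictionary $\Psi(\epsilon,\vartheta,\delta)$. For $\delta>0$, multiplying its last three rows by $\sqrt\delta$ gives unit-norm columns. By (9) this does not change the iteration, so we work with $\Psi$.

Let $\mathcal S$ consist of the two end columns. All parameters will be small.

*Step 1: The ℓ₁ solution.* The linear functional of $(u_1,u_2)$ with values $1$ and $-1$ on the end columns is close to $u_1-u_2/2$. Its modulus is less than one on all other columns. So ℓ₁ succeeds when the two coefficients have opposite signs.

By homogeneity and a change of sign, it remains to treat $x^*_{\mathcal S}=(1-\tau/4,\tau/4)$ with $0<\tau<4$.

The norms of the five layers are $1+\frac\delta2(\mu_z+o(1))$ as $\epsilon,\delta\to0$, where $\mu=(0,2,5,10,16)$. This sequence is strictly convex. For small $\epsilon$ and $\delta>0$, the line through two consecutive points (height, norm) therefore lies strictly below the other three. It defines a functional of $(u_1,u_2)$ that equals one on that cell and lies in $(0,1)$ on the other columns.

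The centroid of each layer has last two coordinates zero, so $y$ is a non-negative combination of the columns of some cell. By duality, every ℓ₁ minimizer is non-negative and supported on that cell. In particular, it is not $x^*$.

We will use the following stopping test. At a non-negative, non-degenerate BFS on $B$, write $v$ for the coordinates of column $j$ in that basis. The run stops if

$$w_j>\Big|\sum_{i\in B}v_iw_i\Big|\quad\text{for all }j\notin B,\qquad\text{where }\ w_j=\Big(\sum_{i\in B}v_i^2w_i^{1/q}\Big)^q. \tag{16}$$

Since $q\ge1$, the function $t^q$ is superadditive.

*Step 2: The end cells.* Take $\vartheta=0$, $\delta=0$, and a BFS with four positive entries on layers 0 and 1. Its three layer-1 coefficients are equal. Let $w_1$ be their weight, and $w_0$ the weight of $\psi_0$.

For another column of height $z$, put $\zeta=(z-\epsilon)/(1-\epsilon)\ge2$. Its coordinate on $\psi_0$ is $1-\zeta$. Its layer-1 coordinates have sum $\zeta$ and sum of squares

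$$\chi=\begin{cases}(\zeta^2+2)/3&\text{in layers 2 and 3},\\ \zeta^2/3&\text{in layer 4, where }\zeta\ge4.\end{cases}$$

Thus $\chi\ge\zeta$, strictly if $\epsilon>0$. It follows that

$$w_j\ge(\zeta-1)w_0+\chi w_1>|\zeta w_1-(\zeta-1)w_0|,$$

which is (16). If $\epsilon>0$, the last inequality stays strict even when $w_0/w_1=0$.

For small $\vartheta,\delta$, the layer-1 coefficients of the BFS on this cell are $\tau$ times positive continuous functions of the parameters. After multiplication by $\tau^{pq}$, both sides of (16) therefore extend continuously to $\tau=0$.

By compactness, for each small fixed $\epsilon>0$ and all sufficiently small $\vartheta,\delta$, test (16) holds throughout $0<\tau\le1/2$. By Step 1 this BFS is the ℓ₁ solution, so the run stops immediately. The range $7/2\le\tau<4$ is symmetric.

*Step 3: The remaining signals.* We claim that $x^*$ is not reached for any $\tau\in[1/2,7/2]$, provided $(\epsilon,\vartheta,\delta)$ is small enough and $\delta>0$.

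Suppose otherwise, and take a sequence of successful runs with parameters tending to zero. Their initial iterates are non-negative and bounded. Pass to a subsequence on which $\tau$ converges and the initial iterates converge to some $x$. This limit is feasible for $\Psi(0,0,0)$, is supported on a cell, and has at most four nonzero entries.

On an interior cell, feasibility forces each class to have total coefficient $1/3$. On an end cell, it forces the three coefficients of the middle layer to be equal and positive. There are thus three possibilities.

(i) *The support is a whole end cell.* Step 2, with $\epsilon=0$, gives (16) at $x$.

(ii) *The support has two classes represented once and one represented twice.* Number the single columns 1 and 2, the lower repeated column 3, and the upper one 4. Column 4 minus column 3 is $e_2$. Scale the weights so that $w_1=w_2=1$. Then $w_3,w_4>1$.

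Every other column is a convex combination of columns 1, 2, 4 plus $\zeta e_2$, or a convex combination of columns 1, 2, 3 minus $\zeta e_2$, with $\zeta\ge1$. By symmetry, consider the first form. Then $v=(\lambda_1,\lambda_2,-\zeta,\zeta+\lambda_4)$ for convex weights $\lambda_1,\lambda_2,\lambda_4$. Hence

$$\sum_iv_iw_i=(\zeta+\lambda_4)w_4-(\zeta w_3-\lambda_1-\lambda_2).$$

This is a difference of two positive numbers. Their sum is at most $(\zeta+\lambda_4)w_4+\zeta w_3\le w_j$, so (16) holds at $x$.

In cases (i) and (ii), continuity makes the runs stop at their first iterate far along the sequence. This is a contradiction.

(iii) *The support $T$ has exactly one column from each class.* In $\Psi(0,0,0)$, the span of $T$ does not contain $e_2$. Every other column differs from a point of this span by a nonzero multiple of $e_2$. So each $T\cup\{j\}$ is a basis, and along the sequence its BFS tends to $x$. The initial iterate is eventually one of these BFS.

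If such a BFS is degenerate, the run stops there. Otherwise, let $\omega\to0$ be the magnitude of its fourth coefficient. By (9), its weights are bounded on $T$, and are at least a constant times $\omega^{-pq}$ off $T$. Its own cost is $O(1+\omega^{1-pq})$.

The next iterate therefore has ℓ₁ mass $O(\omega^{pq}+\omega)$ off $T$. By feasibility it tends to $x$, so its support contains $T$. There are finitely many choices of $j$, so far along the sequence every iterate has support containing $T$. None is $x^*$, which is again a contradiction.

*Step 4: Full spark.* Fix $\epsilon$. Before normalization, each $4\times4$ determinant is analytic in $\vartheta$. It vanishes exactly when the four points given by the last three coordinates are coplanar. We check that no determinant vanishes identically.

No triple is always collinear. A line through two points of one layer contains no third point. A triple from distinct layers includes a middle-layer point, which can be rotated off the line through the other two.

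Suppose some middle layer contributes exactly one of the four points. Choose the other angles so that the remaining three span a plane. That plane is not the horizontal plane of the lone point, so the lone point can be rotated off it.

In the remaining cases, the quadruple is a whole middle layer and an end point, two points of one layer and both end points, or two pairs from different layers. The first two types are never coplanar. The last is coplanar only when the two chords are parallel.

Thus almost every $\vartheta$ gives full spark. To finish, fix $\epsilon>0$ small enough for Steps 1 and 3. Then choose such a $\vartheta$, and $\delta>0$, small enough for Steps 1–3. Both ℓ₁ and the rule fail whenever the two coefficients have the same sign, and ℓ₁ succeeds otherwise. ∎
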